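\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linearly Convergent Langevin Dynamics for Compressed Sensing with Generative Priors, with an Optimal Number of Measurements}
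\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing with a generative prior seeks a signal near the range of a network $G:\R^d\to\R^n$ from a few random measurements. Nguyen, Jagatap and Hegde analyzed Langevin dynamics for this task when $G$ is smooth, near-isometric and ``strongly smooth''. Their iteration count is polynomial in the inverse accuracy and in an inverse Cheeger constant that can be exponential in $d$. We show that, with a suitable temperature schedule, the dynamics converges linearly at a rate independent of $d$. The error floor is explicit, and it is zero for noiseless signals in the range of $G$ when strong smoothness holds without slack. We assume only that $G$ is Lipschitz and strongly smooth, so ReLU activations are allowed. For a generator with condition number $K$, the method takes $O(K^2\log(1/\eps))$ steps and $O(K^2d)$ measurements. We also prove that every algorithm making subexponentially many queries to $G$ and its Jacobian needs $\Omega(K^2d)$ measurements, on instances where exhaustive search needs only $O(d)$. The same instances show that no term of the error floor can be reduced in general.
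\end{abstract}

\section{Introduction}

Many imaging problems ask for a signal $x^*\in\R^n$ given $m\ll n$ linear measurements $y\approx Ax^*$. Some prior information is needed to single out $x^*$. A \emph{generative prior} supplies it by placing $x^*$ near $G(z^*)$, where $G$ is a trained network and $z^*$ lies in a ball of radius $R$ in $\R^d$. The usual decoder minimizes the loss $\|y-AG(z)\|^2$ over $z$ by a gradient method \citep{bora}. The global minimizer is well understood statistically. Much less is known about when it can be found, since the loss is not convex.

\citet{njh} proposed to run stochastic gradient Langevin dynamics (SGLD) on this loss. They assume that $G$ is bounded, is a near-isometry with upper constant $\kappa$, and has a Lipschitz Jacobian. They also assume an inequality with a constant $\alpha>0$ and a slack $\gamma\ge0$, which they call strong smoothness. Their main theorem bounds the expected loss, for noiseless measurements, by $\eps+O(\frac d\beta\log\frac\beta d)$ after
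\[
\widetilde O\Big(\frac{d^3\beta^2}{\rho^4\eps^2}\Big)
\]
steps. Here $\beta$ is the inverse temperature and $\rho$ is the Cheeger constant of the Gibbs measure. A loss of order $\eps$ therefore costs $\widetilde O(d^5\rho^{-4}\eps^{-4})$ steps, and the lower bound they give on $\rho$ is exponentially small in $d$. They leave open both a linearly convergent algorithm and an extension to ReLU networks.

In this paper we give a linearly convergent algorithm for all Lipschitz strongly smooth generators, and we determine how many measurements efficient recovery requires for this class. Both answers depend on the \emph{condition number} $K=\kappa^2/\alpha$.

The difficulty lies in the compression. Without compression and slack, strong smoothness makes gradient descent contract. The compressed loss, however, can have spurious local minima even when $m$ is a constant fraction of $n$ (Proposition~\ref{prop:spurious}). We therefore use the injected noise to limit how strongly the trajectory depends on $A$. This keeps it away from the rare points at which $A$ distorts the gradient. Our contributions are the following.
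\begin{enumerate}
\item We give a temperature schedule under which SGLD reaches accuracy $\eps$, up to an explicit floor, in $O(K^2\log(R/\eps))$ steps from $O(K^2d)$ measurements (Theorem~\ref{thm:main}).\footnote{Precisely, $d$ is replaced by $d+\log(8k/\delta)$ for $k$ steps and failure probability $\delta$.} No Cheeger constant appears, and the Jacobian need not be continuous. Model error, adversarial noise and Gaussian noise are all allowed.
\item We prove an unconditional lower bound for algorithms that query $G$ and its Jacobian (Theorem~\ref{thm:lower}). It matches the number of measurements and each term of the floor up to absolute constants. The hard generators satisfy every assumption of \citet{njh}.
\item Under those assumptions, we remove the floor in the noiseless case for every $\gamma$, at an additional cost independent of $\eps$ (Corollary~\ref{cor:exact}). This cost is zero below an explicit threshold on $\gamma$. It is necessarily exponential in $d$ above a constant multiple of that threshold.
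\end{enumerate}

\section{Prior work}

\citet{bora} showed that the global minimizer of the loss is accurate once $m$ is of order $d$ times a logarithm of the Lipschitz constant. Lower bounds for general Lipschitz generators are due to \citet{liu} and \citet{kamath}. These results do not restrict computation.

On the algorithmic side, \citet{shah} obtain linear convergence given an oracle that projects onto the range of $G$. \citet{latorre} need no oracle: for smooth near-isometric generators, their linearized ADMM converges linearly to a neighborhood of a solution. This work and that of \citet{njh} are the closest to ours. A separate line treats ReLU networks with random weights \citep{hand,daskalakis,cocola}, for which \citet{daras} proved fast mixing of Langevin dynamics. We make no distributional assumption on the weights.

General guarantees for Langevin optimization have also improved. For example, \citet{chen} need $\widetilde O(d^3C_P^3+d^2C_P^2/\eps^2)$ steps for smooth dissipative losses, where $C_P\ge1$ bounds the Poincar\'e constant of the Gibbs measure. Such bounds retain an isoperimetric constant and a polynomial dependence on $1/\eps$. Inverting a generator is hard under complexity assumptions \citep{lei,keles}, and \citet{aubin} study the gap between statistical and message-passing thresholds for random generators. We know of no earlier matching upper and lower bounds for strongly smooth generators.

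Several ingredients of our proofs are known. Gradient descent contracts under a restricted secant inequality; see \citet{guille}. Noise can hide the spurious minima of an empirical risk \citep{zlc,jin}. Comparing a noisy trajectory with one that has not seen the data is a standard way to bound generalization error \citep{pensia,negrea}, and transferring rare events in this way is the idea behind max-information \citep{dwork}. Schedules with cycles or shrinking phases appear in \citet{cyclical} and \citet{feldman}. Hiding a direction from an oracle algorithm goes back to \citet{ny}. Our additions are a reheating step that keeps the cost of the comparison at $O(d)$ at every scale, and a hard generator that is strongly smooth for all pairs of points.

\section{Recovery via reheated Langevin dynamics}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\cB(z,r)$ for a closed ball. The letters $c,C$ denote positive absolute constants that may change from line to line.

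\subsection{Preliminaries}

Let $\cD=\cB(0,R)\subset\R^d$, let $\Pi$ be the projection onto $\cD$, and let $G:\cD\to\R^n$. Fix $x^*\in\R^n$ and $z^*\in\cD$ with $\|x^*-G(z^*)\|\le\tau$. We observe
\[
y=Ax^*+w+e .
\]
The entries of $A\in\R^{m\times n}$ are i.i.d.\ $\cN(0,1/m)$, and $w\sim\cN(0,\sigma^2I/m)$ is independent of $A$. The vector $e$ satisfies $\|e\|\le\nu$ and may depend on everything except the random draws of the algorithm. We call the problem \emph{noiseless} if $\tau=\nu=\sigma=0$.

The assumptions of \citet{njh} are strong smoothness and the following, for all $z,z'\in\cD$.
\begin{itemize}
\item[\bf(A.1)] $\|G(z)\|\le B$.
\item[\bf(A.2)] $\iota\|z-z'\|\le\|G(z)-G(z')\|\le\kappa\|z-z'\|$, where $\iota>0$.
\item[\bf(A.3)] $\|\nabla G(z)-\nabla G(z')\|\le M\|z-z'\|$.
\end{itemize}
We keep only strong smoothness and the upper bound in (A.2). To allow kinks, we state them for a Borel map $J:\cD\to\R^{n\times d}$ that plays the role of the Jacobian.
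\begin{itemize}
\item[\bf(B.1)] {\bf Lipschitz continuity.} $G$ is $\kappa$-Lipschitz, and $\|J(z)\|\le\kappa$ on $\cD$.
\item[\bf(B.2)] {\bf $(\alpha,\gamma)$-strong smoothness.} For all $z,z'\in\cD$,
\[
\ip{G(z)-G(z')}{J(z)(z-z')}\ge\alpha\|z-z'\|^2-\gamma .
\]
\end{itemize}
For differentiable $G$ we take $J=\nabla G$, and (B.2) is then Definition~3.1 of \citet{njh}. For a ReLU network, $J(z)$ can be the matrix of any full-dimensional affine piece of $G|_\cD$ whose closure contains $z$. By continuity, it then suffices that (B.2) hold in the interiors of the pieces. Decreasing $\alpha$ if necessary, we assume $K:=\kappa^2/\alpha\ge1$.

The loss and its gradient are
\[
F(z)=\tfrac12\|y-AG(z)\|^2,\qquad g(z)=J(z)^\top A^\top(AG(z)-y).
\]
Algorithm~\ref{alg} runs in stages, each meant to halve the distance to $z^*$. A stage opens with one large random perturbation, which we call \emph{reheating}, and continues with ordinary projected Langevin steps. Every step uses the same measurements. Because of the final test in each stage, the algorithm does not need to know $\gamma,\tau,\nu$ or $\sigma$.

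\begin{algorithm}[t]
\caption{Reheated CS-SGLD}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\alpha$, $\kappa$, a parameter $p\ge d$, a point $\hat z_0\in\cD$, a radius $r_0$, and the number of stages $S$.
\STATE Set $\eta=\alpha/\kappa^4$ and $T=\lceil4K^2\rceil$.
\FOR{$j=0,\dots,S-1$}
\STATE Set $r_j=2^{-j}r_0$ and $\beta_j=2\cdot10^5p/(\alpha r_j^2)$. Draw fresh independent $\xi_0,\dots,\xi_T\sim\cN(0,I_d)$.
\STATE $z_0=\Pi\big(\hat z_j+r_j\xi_0/\sqrt{5p}\big)$
\FOR{$t=0,\dots,T-1$}
\STATE $z_{t+1}=\Pi\big(z_t-\eta g(z_t)+\sqrt{2\eta/\beta_j}\,\xi_{t+1}\big)$
\ENDFOR
\STATE Set $\hat z_{j+1}=z_T$ if $\|z_T-\hat z_j\|\le2r_j$, and $\hat z_{j+1}=\hat z_j$ otherwise.
\ENDFOR
\STATE \textbf{Output:} $\hat z_S$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

We first explain why a landscape argument cannot give our result.

\begin{proposition}\label{prop:spurious}
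Let $m\ge d$ and $n\ge Cm$. There is a $C^\infty$ generator on $\cB(0,1)$ that satisfies (A.1)--(A.3) with $\iota=1$ and $\kappa^2=5/4$, is $(3/4,0)$-strongly smooth, and has the following property. In the noiseless problem with $z^*=0$, with probability at least $1-Ce^{-cm}$, the loss $F$ has an interior local minimizer at distance at least $1/4$ from $z^*$.
\end{proposition}

So the dissipativity inequality $\ip{g(z)}{z-z^*}\ge\alpha'\|z-z^*\|^2-\gamma'$ can fail for all $\gamma'<\alpha'/16$.\footnote{Lemma~A.1 of \citet{njh} derives dissipativity from a bound $\|I-A^\top A\|\le\delta<1$, which requires $m\ge n$. Our proofs use no result of that paper.} Algorithm~\ref{alg} converges all the same. Its error floor is
\begin{equation}\label{eq:floor}
r_*(p)=\sqrt{\frac\gamma\alpha}+\frac\kappa\alpha\Big(\tau+\nu+\sigma\sqrt{\frac pm}\Big).
\end{equation}

\begin{theorem}[Linear convergence]\label{thm:main}
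Assume (B.1) and (B.2). Let $0<\eps<R$, $p\ge d$ and
\[
m\ge CK^2p .
\]
Run Algorithm~\ref{alg} with $\hat z_0=0$, $r_0=R$ and $S=\lceil\log_2(R/\eps)\rceil$, for a total of $k=\lceil4K^2\rceil S$ gradient steps. With probability at least $1-8ke^{-p}$,
\[
\|\hat z_S-z^*\|\le\max\{\eps,\,Cr_*(p)\}
\qquad\text{and}\qquad
\|G(\hat z_S)-x^*\|\le\kappa\eps+C\kappa r_*(p).
\]
In the noiseless problem, also $F(\hat z_S)\le C\kappa^2(\eps^2+\gamma/\alpha)$ on the same event.
\end{theorem}

Three comments are in order. First, the number of steps does not depend on $d$, $n$ or $\rho$. In the noiseless problem with $\gamma=0$ the floor vanishes. This includes every network for which \citet[Proposition~A.1]{njh} verify strong smoothness.

Second, taking $p=d+\log(8k/\delta)$ gives failure probability $\delta$. Thus $m=O(K^2d)$ suffices whenever $k/\delta\le e^{O(d)}$, which permits an accuracy doubly exponentially small in $d$. The bound involves neither the size of the network nor $M$. For comparison, Lemma~A.1 of \citet{njh} needs $m$ of order $K^2d\log(\kappa/\gamma)$ for its dissipativity constant to be positive.

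Third, the guarantee is for a fixed signal, as is theirs. It concerns recovery only, and we do not claim that the iterates sample from a Gibbs measure.

When $\gamma>0$, the remaining assumptions of \citet{njh} let us go below the floor.

\begin{corollary}[Recovery to any accuracy]\label{cor:exact}
Consider the noiseless problem under (A.2), (A.3) and (B.2). Put $\alpha'=\min\{\alpha,\iota^2\}/2$ and $K'=\kappa^2/\alpha'$. Let $p\ge d$, $m\ge CK'^2p$ and $0<\eps\le\min\{R,\iota/M\}/3$. With $k=O(K'^2\log(R/\eps))$ Langevin steps and $N$ further evaluations of $F$, one finds $\hat z$ such that $\|\hat z-z^*\|\le\eps$ and $F(\hat z)\le2\kappa^2\eps^2$ with probability at least $1-Cke^{-p}$. Here
\[
N=0\quad\text{if }\gamma\le\frac{\alpha\iota^2}{2M^2},
\qquad\text{and}\qquad
N\le\Big(1+\frac{C\kappa M}{\iota^2}\sqrt{\frac\gamma\alpha}\Big)^d\quad\text{in general.}
\]
\end{corollary}

The $N$ evaluations serve only to find a point with $F\le\iota^4/(72M^2)$. Any other method that reaches this fixed level can replace them.

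We turn to optimality. A \emph{query algorithm} receives $A$, $y$ and all the parameters. It may adaptively query points $z\in\cD$, and for each it receives $G(z)$ and the full Jacobian $\nabla G(z)$. Its randomness and its other computations are unrestricted, and its output $\hat x$ may be any vector in $\R^n$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\kappa,\alpha,R>0$ with $K\ge600$, let $\gamma,\tau,\nu,\sigma\ge0$, and let $d\le m\le n/20$. Suppose that
\[
\text{(i)}\quad m\le cK^2d\qquad\text{or}\qquad\text{(ii)}\quad R\le c\,r_*(d).
\]
Then there are a random instance $(G,z^*,x^*)$, independent of $(A,w)$, and an admissible $e$ with the following properties. Always $\|x^*-G(z^*)\|\le\tau$, and $G$ is $(\alpha,\gamma)$-strongly smooth and satisfies (A.1)--(A.3) with $B=\kappa R$, $\iota=\kappa/13$ and $M=C\kappa/R$. Every query algorithm that makes at most $e^{d/32}$ queries has
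\[
\|\hat x-x^*\|\ge\kappa R/13
\]
with probability at least $1-7e^{-d/32}$.
\end{theorem}

The range of $G$ has diameter at most $2\kappa R$, so this error is of the trivial order. The theorem has three consequences.

First, case (i) applies to the noiseless problem with $\gamma=0$. Together with Theorem~\ref{thm:main}, it shows that the measurement complexity of efficient recovery is $\Theta(K^2d)$ once $K$ exceeds a constant and $n\ge CK^2d$. The hard generators have $\kappa/\iota=13$, so exhaustive minimization of $F$ recovers the signal from $O(d)$ measurements (Lemma~\ref{lem:rec}). Limiting the number of queries thus costs a factor of order $K^2$ in measurements.

Second, case (ii) with $R=c\,r_*(d)$ forces an error of order
\[
\kappa r_*(d)=\kappa\sqrt{\gamma/\alpha}+K\big(\tau+\nu+\sigma\sqrt{d/m}\big).
\]
Hence no term of the floor can be reduced by more than a constant factor in a guarantee that holds for all $R$. We do not determine the best floor when $R$ is much larger than $r_*$.

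Third, take $K=600$ and $\gamma=\alpha R^2/c^2$, so that $\gamma=O(\alpha\iota^2/M^2)$. Then exponentially many queries are needed. So the threshold on $\gamma$ in Corollary~\ref{cor:exact} is sharp up to a constant, and the assumptions of \citet{njh} alone do not permit recovery with polynomially many queries.

Theorem~\ref{thm:lower} does not cover algorithms that inspect the weights of $G$. We also leave open whether the factor $K^2$ in the number of \emph{steps} is necessary.

\section{Proof of the convergence theorem}

This section proves Theorem~\ref{thm:main}. Two technical lemmas and the other results are proved in the appendix. There are three steps.
\begin{enumerate}
\item We build an auxiliary chain whose drift is everywhere close to the uncompressed gradient, and show that it halves the distance to $z^*$.
\item We compare this chain with one that is independent of $A$, and deduce that it visits only points at which the compressed gradient is accurate.
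\item We conclude that it coincides with the algorithm, and combine the stages.
\end{enumerate}

Put $\zeta=40\sqrt{p/m}$. We choose the constant in $m\ge CK^2p$ so that $\zeta\le1/(600K)$. Until the end of Lemma~\ref{lem:stage}, fix one stage, with radius $r\ge8000\,r_*(p)$, inverse temperature $\beta$ and starting point $\hat z$. Let $\cF$ be the $\sigma$-field generated by $(A,w,e,\hat z)$. The point $\hat z$ may depend on the data in any way, but the vectors $\xi_t$ of this stage are independent of $\cF$. Write
\[
\cH=\{\|\hat z-z^*\|\le r\},\qquad q=\eta\alpha=K^{-2},\qquad s^2=\frac{2\eta}\beta=\frac{qr^2}{10^5p},
\]
and note that $4\le qT\le5$.

\subsection{Construction and convergence of an auxiliary chain}

Define the uncompressed gradient and a corrected version of $g$ by
\[
\bar g(z)=J(z)^\top(G(z)-G(z^*)),\qquad
\tilde g(z)=\begin{cases}g(z)&\text{if }\|g(z)-\bar g(z)\|\le\alpha r/100,\\ \bar g(z)&\text{otherwise.}\end{cases}
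\]
The auxiliary chain uses the same noise as the algorithm:
\[
\tilde z_0=z_0,\qquad\tilde z_{t+1}=\Pi\big(\tilde z_t-\eta\tilde g(\tilde z_t)+s\xi_{t+1}\big).
\]

\begin{lemma}\label{lem:contract}
On $\cH$, with conditional probability at least $1-(2T+1)e^{-p}$ given $\cF$, we have $\|\tilde z_t-z^*\|\le3r$ for all $t\le T$, and $\|\tilde z_T-z^*\|\le r/2$.
\end{lemma}

\begin{proof}
Let $z\in\cD$ and $\Delta=z-z^*$, with $\|\Delta\|\le3r$. By (B.1) and (B.2), $\|\bar g(z)\|\le\kappa^2\|\Delta\|$ and $\ip{\bar g(z)}\Delta\ge\alpha\|\Delta\|^2-\gamma$. Since $\eta^2\kappa^4=q$ and $\gamma/\alpha\le r^2/100$,
\[
\|\Delta-\eta\bar g(z)\|^2\le(1-q)\|\Delta\|^2+0.02\,qr^2\le9r^2 .
\]
Also $\eta\|\tilde g(z)-\bar g(z)\|\le0.01\,qr$. Expanding the square gives
\begin{equation}\label{eq:drift}
\|\Delta-\eta\tilde g(z)\|^2\le(1-q)\|\Delta\|^2+0.09\,qr^2\le9r^2 .
\end{equation}
Put $\Delta_t=\tilde z_t-z^*$. Let $h_t=\Delta_t-\eta\tilde g(\tilde z_t)$ if $\|\Delta_t\|\le3r$, and $h_t=0$ otherwise. Define
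\[
W_t=2s\sum_{i<t}(1-q)^{t-1-i}\ip{h_i}{\xi_{i+1}} .
\]
Each $h_i$ is determined before $\xi_{i+1}$ is drawn, and $\|h_i\|\le3r$ by \eqref{eq:drift}. Successive conditioning gives $\E[e^{\lambda W_t}\mid\cF]\le e^{\lambda^2V/2}$ for all $\lambda$, where $V=36s^2r^2/q=36\cdot10^{-5}r^4/p$. Hence
\[
\PP(W_t>r^2/20\mid\cF)\le\exp\big(-r^4/(800V)\big)\le e^{-p}.
\]
Moreover $\PP(\|\xi_t\|^2>5p)\le e^{-p}$, by fact (F2) of Appendix~\ref{app:tools}. So outside an event of probability $(2T+1)e^{-p}$, we have $W_t\le r^2/20$ and $\|\xi_t\|^2\le5p$ for all $t\le T$.

Assume these bounds. Projection does not increase the distance to $z^*$, so $\|\Delta_0\|\le2r$. Whenever $\|\Delta_t\|\le3r$, inequality \eqref{eq:drift} and $s^2\|\xi_{t+1}\|^2\le0.01\,qr^2$ give
\[
\|\Delta_{t+1}\|^2\le\|h_t+s\xi_{t+1}\|^2\le(1-q)\|\Delta_t\|^2+0.1\,qr^2+2s\ip{h_t}{\xi_{t+1}} .
\]
By induction on $t$,
\[
\|\Delta_t\|^2\le4(1-q)^tr^2+0.1\,r^2+W_t\le\big(4(1-q)^t+0.15\big)r^2\le9r^2 .
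\]
At $t=T$ the coefficient is at most $4e^{-4}+0.15<1/4$.
\end{proof}

\subsection{The auxiliary chain visits only good points}

We treat the Gaussian noise as one more column of $A$. Write $w=\sigma a_0$, with $a_0\sim\cN(0,I/m)$ independent of $A$ and of the algorithm's draws, and include $a_0$ in $\cF$. Put $\widetilde A=[A,\ a_0]$. For $z\in\cD$, let $V_z\subset\R^{n+1}$ be the span of $(G(z)-x^*,-\sigma)$ and $\operatorname{range}J(z)\times\{0\}$. Its dimension is at most $d+1$.

\begin{definition}[Good point]
A point $z\in\cD$ is \emph{good} if $|\ip{\widetilde Au}{\widetilde Av}-\ip uv|\le\zeta\|u\|\|v\|$ for all $u,v\in V_z$. Otherwise it is \emph{bad}.
\end{definition}

\begin{lemma}\label{lem:good}
Each fixed $z\in\cD$ is bad with probability at most $e^{-57p}$. If $z$ is good and $\|z-z^*\|\le3r$, then $\tilde g(z)=g(z)$.
\end{lemma}

The proof is in Appendix~\ref{app:F}. We cannot extend the first claim to all $z$ by a net, because $J$ has no regularity. We use a standard change of measure instead, proved in Appendix~\ref{app:tools}.

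\begin{lemma}\label{lem:shift}
Let $P$ and $Q$ be laws of a sequence $(v_0,\dots,v_T)$. Suppose that under both, $v_t$ is Gaussian given the past, with a fixed covariance $\Sigma_t\succ0$. Suppose that the two conditional means differ by $b_t$, where $\sum_tb_t^\top\Sigma_t^{-1}b_t\le\Lambda$ on every path. Then $P(E)\le(e^\Lambda Q(E))^{1/2}$ for every event $E$.
\end{lemma}

\begin{lemma}\label{lem:avoid}
The probability that $\cH$ occurs and some $\tilde z_t$, $t\le T$, is bad is at most $\sqrt{T+1}\,e^{-p}$.
\end{lemma}

\begin{proof}
Let $v_t$ be the auxiliary iterate before projection, and let $P$ be the law of $(v_t)$ given $\cF$. Let $Q$ be the law of the reference chain
\[
v_0\sim\cN\Big(z^*,\frac{r^2}{5p}I\Big),\qquad v_{t+1}\mid v_t\sim\cN\big(\Pi v_t-\eta\bar g(\Pi v_t),\,s^2I\big).
\]
The law $Q$ does not depend on $\cF$. On $\cH$, the initial means under $P$ and $Q$ differ by at most $r$. All later means differ by at most $qr/100$. So Lemma~\ref{lem:shift} applies with
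\[
\Lambda=5p+T\,\frac{(qr/100)^2}{s^2}=5p+10\,qTp\le55p .
\]
Let $E$ be the set of paths for which some $\Pi v_t$ is bad. This set depends only on $\widetilde A$. By Fubini's theorem and Lemma~\ref{lem:good}, $\E\,Q(E)\le(T+1)e^{-57p}$. Jensen's inequality now gives
\[
\E[\mathbf 1_\cH P(E)]\le\big(e^{55p}\,\E\,Q(E)\big)^{1/2}\le\sqrt{T+1}\,e^{-p}.\qedhere
\]
\end{proof}

This proof shows the purpose of reheating. All earlier stages enter $\Lambda$ only through the term $5p$, however much $\hat z$ depends on $A$. The cost of the comparison therefore does not accumulate from stage to stage.

\subsection{Completing the proof}

\begin{lemma}[One stage]\label{lem:stage}
We have $\PP(\cH\text{ and }\|z_T-z^*\|>r/2)\le6Te^{-p}$. This requires (B.2) only for $z'=z^*$ and $\|z-z^*\|\le3r$.
\end{lemma}

\begin{proof}
Work on $\cH$, outside the exceptional events of Lemmas~\ref{lem:contract} and~\ref{lem:avoid}. These have total probability at most $6Te^{-p}$. Every $\tilde z_t$ is then good and within $3r$ of $z^*$, so $\tilde g(\tilde z_t)=g(\tilde z_t)$ by Lemma~\ref{lem:good}. By induction $z_t=\tilde z_t$ for all $t\le T$, and thus $\|z_T-z^*\|\le r/2$. Assumption (B.2) was used only to derive \eqref{eq:drift}.
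\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j_0$ be the first $j<S$ with $r_j<8000\,r_*(p)$, or $j_0=S$ if there is none. Suppose that the event in Lemma~\ref{lem:stage} occurs in no stage $j<j_0$. This has probability at least $1-6ke^{-p}$.

Initially $\|\hat z_0-z^*\|\le r_0$. If $j<j_0$ and $\|\hat z_j-z^*\|\le r_j$, then stage $j$ ends within $r_j/2$ of $z^*$. Its endpoint is within $3r_j/2$ of $\hat z_j$ and is accepted. Hence $\|\hat z_{j_0}-z^*\|\le r_{j_0}$.

If $j_0=S$, this distance is at most $\eps$. Otherwise, the remaining stages move the estimate by at most $\sum_{j\ge j_0}2r_j\le4r_{j_0}$. The final distance is then at most $5r_{j_0}\le40000\,r_*(p)$.

The second bound follows from $\|G(\hat z_S)-x^*\|\le\kappa\|\hat z_S-z^*\|+\tau$ and $\tau\le\kappa r_*(p)$. The loss bound follows from Lemma~\ref{lem:rec}(a) at radius $\max\{\eps,40000\,r_*(p)\}$, which adds $2e^{-p}$ to the failure probability.
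\end{proof}

\appendix

\section{Gaussian tools}\label{app:tools}

We use four published facts.
\begin{itemize}
\item[(F1)] Let $X$ be an $i\times j$ standard Gaussian matrix with $i\ge j$, and let $u\ge0$. Each of the events $s_{\max}(X)>\sqrt i+\sqrt j+u$ and $s_{\min}(X)<\sqrt i-\sqrt j-u$ has probability at most $e^{-u^2/2}$ \citep{ds}.
\item[(F2)] $\PP(\chi_j^2>j+2\sqrt{ju}+2u)\le e^{-u}$ \citep{lm}. In particular, $\PP(\chi_j^2>5u)\le e^{-u}$ for $u\ge j$.
\item[(F3)] If $\theta$ is uniform on the unit sphere of $\R^j$ and $\|z\|\le1$, then $\PP(\ip\theta z\ge1/2)\le e^{-j/8}$ \citep[Lemma~2.2]{ball}.
\item[(F4)] Let $0\in X\subset\cB(0,L)\subset\R^n$, and let $\mathrm w(X)=\E\sup_{x\in X}\ip\xi x$ with $\xi\sim\cN(0,I_n)$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{x\in X}\big|\|Ax\|-\|x\|\big|\le C\,(\mathrm w(X)+uL)/\sqrt m
\]
\citep{liaw}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
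Let $\xi_t$ be the standardized innovations under $Q$, and put $u_t=\Sigma_t^{-1/2}b_t$. The likelihood ratio is $L=\exp\sum_t(\ip{u_t}{\xi_t}-\|u_t\|^2/2)$. Therefore
\[
L^2\le e^\Lambda\exp\sum_t\big(\ip{2u_t}{\xi_t}-\|2u_t\|^2/2\big).
\]
The last exponential has mean one under $Q$, by successive conditioning. By Cauchy--Schwarz, $P(E)=\E_Q[L\mathbf 1_E]\le(e^\Lambda Q(E))^{1/2}$.
\end{proof}

The next comparison is of the type proved by \citet{df}.

\begin{lemma}\label{lem:sphere}
Let $n_1\ge18m$. The first $m$ coordinates of a uniform unit vector in $\R^{n_1}$ have a density at most twice that of $\cN(0,I_m/n_1)$.
\end{lemma}

\begin{proof}
Put $H=n_1/2$ and $h=(n_1-m)/2-1$. On the unit ball, the two densities are
\[
\frac{\Gamma(H)}{\pi^{m/2}\Gamma(h+1)}(1-\|u\|^2)^h
\qquad\text{and}\qquad
(H/\pi)^{m/2}e^{-H\|u\|^2}.
\]
Their ratio is largest at $1-\|u\|^2=h/H$. By Stirling's bounds, its value there is
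\[
\frac{\Gamma(H+1)e^H}{H^H}\cdot\frac{h^h}{\Gamma(h+1)e^h}\le e^{1/(12H)}\sqrt{H/h}\le2 .\qedhere
\]
\end{proof}

\section{Properties of $F(z)$}\label{app:F}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Apply (F1) to $\sqrt m\,\widetilde A$ restricted to $V_z$, with $u=\sqrt{116p}$ and $\dim V_z\le2p$. Except with probability $2e^{-58p}\le e^{-57p}$, the singular values of $\widetilde A|_{V_z}$ are within $13\sqrt{p/m}\le1$ of one. Their squares are then within $\zeta$ of one, so $z$ is good.

For the second claim, let $\tilde u=(G(z)-x^*,-\sigma)$, and let $\widetilde J$ be $J(z)$ with a zero row appended. Then
\[
g(z)-\bar g(z)=\widetilde J^\top(\widetilde A^\top\widetilde A-I)\tilde u+J(z)^\top(G(z^*)-x^*)-(\widetilde A\widetilde J)^\top e .
\]
If $z$ is good, the three terms have norms at most $\zeta\kappa\|\tilde u\|$, $\kappa\tau$ and $2\kappa\nu$. Also $\|\tilde u\|\le3\kappa r+\tau+\sigma$. Using $\zeta\le1/(600K)$ and $r\ge8000\,r_*(p)$, we get
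\[
\|g(z)-\bar g(z)\|\le3\zeta\kappa^2r+\kappa(2\tau+2\nu+\zeta\sigma)\le\frac{\alpha r}{200}+40\alpha r_*(p)\le\frac{\alpha r}{100}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rec}
Let $p\ge d$ and $r>0$.
\begin{enumerate}
\item[(a)] Suppose that $G$ is $\kappa$-Lipschitz and $m\ge Cp$. With probability at least $1-2e^{-p}$, we have $\|A(G(z)-G(z^*))\|\le2\kappa r$ for all $z\in\cD\cap\cB(z^*,r)$.
\item[(b)] Suppose that (A.2) holds, $m\ge C(\kappa/\iota)^2p$ and $r<R$. With probability at least $1-2\lceil\log_2(2R/r)\rceil e^{-p}$, we have $\|A(G(z)-G(z^*))\|>\iota r/2$ for all $z\in\cD\setminus\cB(z^*,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $X_r=G(\cD\cap\cB(z^*,r))-G(z^*)$ lies in $\cB(0,\kappa r)$. Since $G$ is $\kappa$-Lipschitz, the Sudakov--Fernique inequality gives $\mathrm w(X_r)\le\kappa r\sqrt d$. By (F4), with probability at least $1-2e^{-p}$, the map $A$ changes norms on $X_r$ by at most $C\kappa r\sqrt{p/m}$. This proves (a).

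For (b), use this bound at the radii $2^jr$ for $1\le j\le\lceil\log_2(2R/r)\rceil$. If $2^{j-1}r<\|z-z^*\|\le2^jr$, then
\[
\|A(G(z)-G(z^*))\|\ge\big(\iota-2C\kappa\sqrt{p/m}\big)\|z-z^*\|>\iota r/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spurious}]
Choose finitely many unit vectors $v_j\in\R^{n-d}$ such that every unit vector has inner product at most $-1/2$ with one of them. Fix $o\in\R^d$ with $\|o\|=1/2$, and put $\delta=m/(36n)$. For a small $h>0$, choose disjoint balls $\cB(o_j,h)\subset\cB(o,\delta)$, one for each $v_j$. Let $\psi$ be a $C^\infty$, $\frac12$-Lipschitz function supported in the open unit ball, with $\psi(0)=1/4$. Set
\[
G(z)=(z,H(z)),\qquad H(z)=\sum_jh\,\psi\Big(\frac{z-o_j}h\Big)v_j .
\]
Then $\|\nabla H\|\le1/2$, which gives the stated constants. Also $G(0)=0$, so $y=0$.

Split $A=[A_0,A_1]$ after $d$ columns. Apply (F1), conditioning on $A_0$ for the last inequality below. With probability at least $1-Ce^{-cm}$,
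\[
\|A_0\|\le3,\qquad\|A\|^2\le\frac{9n}m,\qquad\|A_0o\|\ge\frac14,\qquad\|A_1^\top A_0o\|\ge\frac18\sqrt{\frac{n-d}m}.
\]
Pick $j$ with $\ip{A_1^\top A_0o}{v_j}\le-\frac12\|A_1^\top A_0o\|$. For $\|z-o_j\|=h$, the vector $D=G(z)-G(o_j)=(z-o_j,-hv_j/4)$ has norm at most $2h$. Also $\|G(o_j)-(o,0)\|\le2\delta$. By convexity of the squared norm,
\[
F(z)-F(o_j)\ge\ip{AG(o_j)}{AD}\ge\ip{A_0o}{AD}-4\delta h\|A\|^2\ge h\Big(\frac1{64}\sqrt{\frac{n-d}m}-\frac92-1\Big).
\]
This is positive when $n\ge Cm$. So the minimum of $F$ over $\cB(o_j,h)$ is attained in the interior of that ball, where $1/4<\|z\|<1$.
\end{proof}

\section{Generators with a Lipschitz Jacobian}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Put $\ell=\iota/M$, $\Delta=z-z'$ and $u=G(z)-G(z')$. If $\|\Delta\|\le\ell$, then (A.2) and (A.3) give $\|u-\nabla G(z)\Delta\|\le M\|\Delta\|^2/2\le\|u\|/2$. Hence
\begin{equation}\label{eq:local}
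\ip u{\nabla G(z)\Delta}\ge\|u\|^2/2\ge\alpha'\|\Delta\|^2\qquad\text{whenever }\|\Delta\|\le\ell .
\end{equation}
If $\gamma\le\alpha\ell^2/2$, then (B.2) gives the lower bound $\alpha\|\Delta\|^2/2$ for $\|\Delta\|>\ell$. In that case, and also if $2R\le\ell$, the generator is $(\alpha',0)$-strongly smooth. Theorem~\ref{thm:main} then gives $\|\hat z-z^*\|\le\eps$ with $N=0$.

Otherwise $\ell<2R$ and $\ell<\sqrt{2\gamma/\alpha}$. Theorem~\ref{thm:main} with accuracy $\ell/3$ gives a point $z^{(1)}$ within $\varrho=C\sqrt{\gamma/\alpha}$ of $z^*$. Put $h=\iota\ell/(12\kappa)$, and take an $h$-net of $\cD\cap\cB(z^{(1)},\varrho)$ consisting of $N\le(1+2\varrho/h)^d$ points of that set. Let $z^{(2)}$ minimize $F$ over the net.

By Lemma~\ref{lem:rec}(a) at radius $h$, some net point has residual $\|y-AG(z)\|\le\iota\ell/6$. By Lemma~\ref{lem:rec}(b), every point farther than $\ell/3$ from $z^*$ has a larger residual. Thus $\|z^{(2)}-z^*\|\le\ell/3$.

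Now run Algorithm~\ref{alg} from $z^{(2)}$, with $r_0=\ell/3$ and with $\alpha'$ in place of $\alpha$. By \eqref{eq:local}, Lemma~\ref{lem:stage} applies at every stage with slack zero. After $\lceil\log_2(R/\eps)\rceil$ stages the distance to $z^*$ is at most $\eps$. The first run has no more stages than this, since $\eps\le\ell/3$.

In all cases, Lemma~\ref{lem:rec}(a) at radius $\eps$ gives the loss bound. A union bound completes the proof.
\end{proof}

\section{Proof of the lower bound}

Rescaling the latent and signal spaces changes neither $K$ nor $r_*/R$. So we assume $R=1$ and $\kappa=13$. Then $\alpha=169/K<1/3$, and we must show that $\|\hat x-x^*\|\ge1$.

\subsection{The hard generator}

Put $n_1=n-d-1\ge18m$. Let $\theta$ be a uniform unit vector in $\R^d$, and let $U:\R^{d+1}\to\R^{n_1}$ be an independent, uniformly random linear isometry. For a parameter $a\in[0,1/2]$, define
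\[
\Phi(z)=\big(z,\sqrt{4-\|z\|^2}\big),\qquad\phi(t)=\arccos(a)\,\max\{2t-1,0\}^2,
\]
\[
G(z)=\big(\cos\phi(\ip\theta z)\,\Phi(z),\ \ \sin\phi(\ip\theta z)\,U\Phi(z)\big)\in\R^{d+1}\times\R^{n_1}.
\]
Outside the cap $\{\ip\theta z>1/2\}$, both $G$ and its Jacobian agree with those of the fixed map $G_0=(\Phi,0)$.

\begin{lemma}\label{lem:hard}
On $\cB(0,1)$, the map $G$ satisfies (A.1)--(A.3) with $B=2$, $\iota=1$, $\kappa=13$ and $M=C$. It is $(2a/3,0)$-strongly smooth.
\end{lemma}

\begin{proof}
Write $\Delta=z-z'$, $t=\ip\theta z$, $t'=\ip\theta{z'}$ and $\omega=\phi(t)-\phi(t')$. The last coordinate of $\Phi$ is at least $\sqrt3$ and is $3^{-1/2}$-Lipschitz. Also $\|\Phi\|\equiv2$, so $\Phi(z)^\top\nabla\Phi(z)=0$. Therefore $\ip{\Phi(z)}{\Phi(z')}\ge2$, and
\[
-\ip{\Phi(z')}{\nabla\Phi(z)\Delta}=\ip{\Phi(z)-\Phi(z')}{\nabla\Phi(z)\Delta}\ge\tfrac23\|\Delta\|^2 .
\]
Next, $\|G\|\equiv2$ and
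\begin{equation}\label{eq:kernel}
\ip{G(z)}{G(z')}=\cos\omega\,\ip{\Phi(z)}{\Phi(z')}.
\end{equation}
It follows that $\|G(z)-G(z')\|\ge\|\Phi(z)-\Phi(z')\|\ge\|\Delta\|$. Since $0\le\dot\phi\le2\pi$ on $[-1,1]$, every unit vector $u$ satisfies
\[
\|\nabla G(z)u\|^2=\|\nabla\Phi(z)u\|^2+4\dot\phi(t)^2\ip\theta u^2\le\tfrac43+16\pi^2\le13^2 .
\]
The maps $\Phi,\nabla\Phi,\phi,\dot\phi$ are bounded and Lipschitz with absolute constants, which gives (A.3).

Finally, differentiate \eqref{eq:kernel} with respect to $z$ in the direction $\Delta$, and use $G(z)^\top\nabla G(z)=0$. This gives
\[
\ip{G(z)-G(z')}{\nabla G(z)\Delta}
=-\cos\omega\,\ip{\Phi(z')}{\nabla\Phi(z)\Delta}+\dot\phi(t)\,(t-t')\sin\omega\,\ip{\Phi(z)}{\Phi(z')}.
\]
Since $|\omega|\le\arccos a\le\pi/2$, the first term is at least $\frac23a\|\Delta\|^2$. The second term is nonnegative, because $\phi$ is nondecreasing.
\end{proof}

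\subsection{The signal and the noise}

Take $z^*=\theta$ and put $v=U\Phi(\theta)/2$. Then $v$ is a uniform unit vector in $\R^{n_1}$, independent of $\theta$, and
\[
G(\theta)=\big(a\Phi(\theta),\ 2\sqrt{1-a^2}\,v\big).
\]
Split $A=[A_0,A_1]$ after $d+1$ columns. By (F1) with $u=\sqrt m$, the event
\[
\cE=\Big\{\|A_0\|\le4,\ \ A_1A_1^\top\succeq\frac{n_1}{4m}I\Big\}
\]
has probability at least $1-2e^{-m/2}$.

Under hypothesis (ii), one of the four terms of $r_*(d)$ is at least $1/(4c)$. We choose the instance, and a number $b\in\{0,a\}$, by cases. Unless stated otherwise, $a=3\alpha/2$, $x^*=G(\theta)$ and $e=0$. For this $a$, Lemma~\ref{lem:hard} gives $(\alpha,0)$-strong smoothness. The constant $c$ is taken small enough for each claim below.
\begin{enumerate}
\item \emph{Hypothesis (i) holds.} Put $b=a\le254/K$. Then $b^2m\le254^2c\,d$.
\item \emph{The $\sigma$ term is large.} Put $b=a$. Then $b^2m\le(78c)^2\sigma^2d$.
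\item \emph{The $\gamma$ term is large.} Put $a=b=0$. Since $\gamma\ge4\alpha\ge\alpha\|z-z'\|^2$, Lemma~\ref{lem:hard} still gives $(\alpha,\gamma)$-strong smoothness.
\item \emph{The $\tau$ term is large.} Then $\tau\ge2a$. Put $x^*=(0,2\sqrt{1-a^2}\,v)$ and $b=0$.
\item \emph{The $\nu$ term is large.} Then $\nu\ge8a$. Put $e=-aA_0\Phi(\theta)\mathbf 1_\cE$ and $b=0$.
\end{enumerate}
In every case, the second block of $x^*$ is $2\sqrt{1-a^2}\,v$. On $\cE$ we have
\begin{equation}\label{eq:y}
y=bA_0\Phi(\theta)+2\sqrt{1-a^2}\,A_1v+w,\qquad b^2m\le(1+\sigma^2)\,d/3000 .
\end{equation}

\subsection{The algorithm misses the cap}

Condition on a matrix $A$ in $\cE$, and on the algorithm's random draws. Consider the \emph{null run}, in which the algorithm receives the true $y$ but its queries are answered using $G_0$. Its queries and its output are functions of $y$. Let $E$ be the event that one of these queries has $\ip\theta z>1/2$. Outside $E$, the real run and the null run coincide.

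Write $A_1=(A_1A_1^\top)^{1/2}O$, where $O$ has orthonormal rows, and put $u=Ov$. The event $E$ is determined by the independent variables $\theta$, $u$ and $w$. By Lemma~\ref{lem:sphere}, $\PP(E)\le2P_1(E)$, where $P_1$ is the law obtained by replacing $u$ with an $\cN(0,I/n_1)$ vector. Under $P_1$,
\[
y\mid\theta\sim\cN\big(bA_0\Phi(\theta),\Sigma\big),\qquad
\Sigma=\frac{4(1-a^2)}{n_1}A_1A_1^\top+\frac{\sigma^2}mI\succeq\frac{3(1+\sigma^2)}{4m}I .
\]
Let $P_0$ be the law under which $y\sim\cN(0,\Sigma)$ independently of $\theta$. By (F3) and a union bound over the queries, $P_0(E)\le e^{d/32}e^{-d/8}$.

The mean under $P_1$ has norm at most $8b$. By \eqref{eq:y}, Lemma~\ref{lem:shift} applies for each $\theta$ with $\Lambda=86b^2m/(1+\sigma^2)\le d/32$. Averaging over $\theta$ with Jensen's inequality gives
\[
\PP(E)\le2\big(e^{d/32}P_0(E)\big)^{1/2}\le2e^{-d/32}.
\]

\subsection{Completing the proof of Theorem~\ref{thm:lower}}

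It remains to show that the output $\hat x$ of the null run is far from $x^*$. By Lemma~\ref{lem:sphere} and (F2),
\[
\PP(\|u\|^2>1/2)\le2\,\PP(\chi_m^2>9m)\le2e^{-m}.
\]
Condition further on $(\theta,u,w)$ with $\|u\|^2\le1/2$. This fixes $y$, and hence $\hat x$.

Let $x'$ and $\hat x'$ be the projections of $x^*$ and $\hat x$ onto $\{0\}\times\ker A_1$. This subspace has dimension $n_1-m$, and $x'$ is uniform on a sphere in it of radius
\[
2\sqrt{1-a^2}\,\sqrt{1-\|u\|^2}\ge\sqrt{3/2}.
\]
By (F3), $\ip{x'}{\hat x'}\le\frac12\|x'\|\|\hat x'\|$ except with probability $e^{-(n_1-m)/8}$. When this inequality holds,
\[
\|\hat x-x^*\|^2\ge\|x'\|^2-\|x'\|\|\hat x'\|+\|\hat x'\|^2\ge\tfrac34\|x'\|^2>1 .
\]
The exceptional events have total probability at most
\[
2e^{-m/2}+2e^{-d/32}+2e^{-m}+e^{-(n_1-m)/8}\le7e^{-d/32}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\end{document}
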